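# Max-Min Fair Probabilistic Bandits without Non-Degeneracy: Logarithmic or Negative Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless links that share an unlicensed band can gain throughput by transmitting together, but the scheduler must learn which combinations work. Guo, Zhang, Li and Krunz modeled the fair version of this task as a probabilistic multi-armed bandit with $K$ arms, $N$ links and $T$ rounds, and proved a regret bound of $O(T^{2/3}(K\log T)^{1/3})$. Bounds of order $\sqrt T$ are known, while the logarithmic bounds for related models need a non-degenerate linear program. We give one algorithm that has worst-case regret $O(\sqrt{KT\log(NKT)})$ and, on every fixed instance, regret at most $-c\sqrt T+o(\sqrt T)$ for an explicit $c\ge0$. If the links succeed independently, or if the optimal strategy is unique, its regret is either $O(\log T)$ or negative of order $\sqrt T$. When the optimal strategy is unique, even a scheduler that knows the distributions cannot improve $c$. A lower bound shows that the logarithmic guarantee cannot be extended to all correlated instances while keeping the worst-case bound.**

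***Index Terms*—Probabilistic multi-armed bandit, max-min fairness, instance-dependent regret, degenerate linear program.**

## I. Introduction

When LTE-LAA and WiFi links share a channel, a scheduler can activate a set of links in each round and observe which of them are acknowledged. Guo et al. [1] treat each such set as an arm and seek to maximize the total reward of the worst link. Their benchmark knows the mean rewards and draws arms independently from the best fixed distribution. Their main theorem bounds the regret of an explore-then-commit algorithm by $O(T^{2/3}(K\log T)^{1/3})$. We keep their model and their definition of regret.

### A. Motivation

Consider two symmetric links. Alone, a link succeeds with probability $s'$. Together, they succeed independently with probability $s<1$ each, where $s\le s'<2s$. The benchmark always activates both. The two totals then drift apart by order $\sqrt T$, and the smaller one ends below $sT$.

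If $s'>s$, a scheduler can recover part of this loss by serving the lagging link alone near the end. It then beats the benchmark by order $\sqrt T$. If $s'=s$, nothing can be recovered, and the question is how little learning has to cost. In both cases every scheduler stays order $\sqrt T$ below $sT$. An analysis that compares the learner with the value $sT$ of the linear program (LP) therefore cannot go below $\sqrt T$, even in this example.

### B. Related Work and Challenges

The problem is a bandit with a concave objective, for which Agrawal and Devanur [4] give regret $O(\sqrt{KT\log(NKT)})$. Guo et al. later improved their own bound with the FP-OFU and EFP-MAB algorithms [2], [3]. The primal-dual method of [5], run with a minimax-optimal bandit learner, gives $O(\sqrt{T(K+\log N)})$. We use it as a subroutine and claim no novelty for it. The worst case costs $\Omega(\sqrt{KT})$ already for $N=1$ [6], so a substantial improvement must be instance-dependent. A related item allocation problem is studied in [7].

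Logarithmic instance-dependent bounds are known for bandits with knapsacks or constraints when the LP is non-degenerate [8], [9], [11], or when there is one resource and a single arm is optimal [10]. Symmetric links, as in the example, make the LP degenerate.

Balseiro and Xia [12] showed that static policies can lose order $\sqrt T$ under the max-min objective, and they removed this loss without non-degeneracy. Their planner knows the distribution and sees the utilities before acting. A bandit learner has neither advantage. It must also cope with the fact that no finite sample separates a degenerate instance from its non-degenerate neighbors.

We borrow several ideas. Correcting the allocation only late in the horizon appears in [13], [14]. Using dual solutions to isolate the part of an imbalance that cannot be corrected is the workload idea of [15]. Optimal supports of degenerate matrix games are identified in [16], under different feedback.

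### C. Contributions

(1) We propose the Fair Probabilistic Probe-then-Hold-or-Repair (FP-PHR) algorithm. It retains the worst-case bound of [4]. On every instance, its regret is at most $-(\kappa-\gamma)\sqrt T+o(\sqrt T)$, where $\kappa\ge\gamma$ are explicit Gaussian expectations.

(2) With independent acknowledgments or a unique optimal strategy, the regret is at most $O(\log T)$ on every instance. No non-degeneracy is assumed.

(3) The constant $\kappa-\gamma$ is optimal whenever the primal or the dual solution is unique.

(4) A variant keeps the instance-wise bound in (1) and has worst-case regret $O(\omega_T\sqrt{T(K+\log N)})$, where $\omega_T\to\infty$ arbitrarily slowly. We prove that $\omega_T$ cannot be bounded, and that the hypothesis in (2) cannot be dropped.

## II. System Model and Problem Formulation

There are $N$ links and $K$ arms, and the horizon $T$ is known. In [1] an arm is a concurrent transmission set (CTS) and $K=2^N-1$, but $K$ may be arbitrary. Playing arm $a$ in round $t$ reveals a reward vector $r(a,t)\in[0,1]^N$. This vector is independent of the past and has an unknown law with mean $g_a=(g(a,l))_l$ and covariance $\Sigma_a$. An instance has *independent ACKs* if, for each arm, the coordinates are independent Bernoulli variables.

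We write $\min x$ for the smallest coordinate of $x$, and $\Delta(I)$ for the probability vectors supported on $I$. For $p\in\Delta([K])$ and $w\in\Delta([N])$, let

$$h(p)=\sum_ap_ag_a,\qquad f(p)=\min h(p),\qquad \Sigma(p)=\sum_ap_a\Sigma_a,\qquad u(w)=\max_a w\cdot g_a .$$

By the minimax theorem, $v:=\max_pf(p)=\min_wu(w)$. Let $P^*$ and $W^*$ be the sets of maximizers and minimizers.

**Definition 1 (Regret [1]).** *Fix any $p^*\in P^*$ and draw $b_1,\dots,b_T$ i.i.d. from it. Let $a_t$ be the learner's arm and $S(t)=\sum_{j\le t}r(a_j,j)$. Then*

$$\mathbb E[R_T]=B_T-\mathbb E\min S(T),\qquad B_T=\mathbb E\min\sum_{t\le T}r(b_t,t)\le Tv .$$

We use two facts about linear programs. By strict complementarity [17], there are $p^\circ\in P^*$ and $w^\circ\in W^*$, with supports $A^*$ and $L^*$, such that

$$d_a:=v-w^\circ\cdot g_a>0\quad(a\notin A^*),\qquad h_l(p^\circ)>v\quad(l\notin L^*).$$

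By complementary slackness, each $p\in P^*$ is supported in $A^*$ and has $h_l(p)=v$ on $L^*$. Likewise, each $w\in W^*$ is supported in $L^*$ and has $w\cdot g_a=v$ on $A^*$.

By Hoffman's bound [18], there is an instance-dependent $C_0>0$ such that, in $\ell_1$ distance,

$$\operatorname{dist}(p,P^*)\le C_0(v-f(p)),\qquad \operatorname{dist}(w,W^*)\le C_0(u(w)-v).\tag{1}$$

**Definition 2 (Fluctuation Constants).** *For nonempty compact $W\subseteq\Delta([N])$, let $\Gamma(W,\Sigma)=\mathbb E\max_{w\in W}w\cdot Z$, where $Z\sim\mathcal N(0,\Sigma)$. Let $L(p^*)=\{l:h_l(p^*)=v\}$, and let $\Lambda$ be the covariance of $g_b$ for $b\sim p^*$. Define*

$$\kappa=\Gamma\big(\Delta(L(p^*)),\,\Sigma(p^*)+\Lambda\big),\qquad \gamma=\min_{p\in P^*}\Gamma\big(W^*,\Sigma(p)\big).$$

*Remark 1:* We will show that the benchmark falls about $\kappa\sqrt T$ below $Tv$, while FP-PHR falls at most about $\gamma\sqrt T$ below it. For covariance matrices with entries in $[-1,1]$,

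$$|\Gamma(W,\Sigma)-\Gamma(W',\Sigma')|\le C_N\big(d_H(W,W')+\|\Sigma-\Sigma'\|^{1/2}\big),\tag{2}$$

where $d_H$ is Hausdorff distance. To see this, write $Z=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, and use the operator-norm inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$.

**Definition 3 (Steady Instance).** *An instance is steady if, for all $a,b\in A^*$ and $l,l'\in L^*$,*

$$g(a,l)=v,\qquad \Sigma_a(l,l')=\Sigma_b(l,l'),\qquad \Gamma(\Delta(L^*),\Sigma_a)\le\gamma .$$

In a steady instance the optimal arms look alike to the bottleneck links, and a late correction gains nothing of order $\sqrt T$.

## III. Fair Probabilistic Probe-then-Hold-or-Repair Algorithm

FP-PHR first probes the arms to find $A^*$, and then tests whether the instance is steady. If so, it holds one selection vector. Otherwise it plays close to the optimal vector with the least harmful noise, and repairs the imbalance at the end. Both branches contain a check that protects the worst case.

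The parameters are

$$\lambda=\lceil\log(2NKT)\rceil,\quad D=K+\log N,\quad \epsilon=\lambda^{-1/4},\quad \delta=\lambda^{-1/16},\quad m=\lfloor T/\omega\rfloor .$$

Here $\omega=\omega_T$ is any sequence with $\omega_T\to\infty$ and $4\le\omega_T\le4+\log\lambda$. After $t$ rounds, arm $a$ has count $n_a(t)$, empirical mean $\mu_a(t)$ and radius $\rho_a(t)=\sqrt{\lambda/n_a(t)}$. Let $\bar v_t$ be the max-min value for the mean vectors $\mu_a(t)+\rho_a(t)\mathbf 1$. Ties are broken by a fixed measurable rule.

Alg. 1 uses the INF bandit learner [19, Sec. 5.4]. With at most $K$ arms, $n$ rounds and gains in $[0,1]$ that may depend on the past, its expected gain is at least that of any fixed arm minus $2\sqrt{2Kn}$.

**Algorithm 1** Primal-dual routines PD$(n)$ and PD$(n;x)$

1. Let $X(t)$ be the reward collected in the first $t$ rounds of this call.
2. In round $t\le n$, set $w_t(l)\propto\exp\big(-\sqrt{8\log N/n}\,X_l(t-1)\big)$. Play the arm chosen by INF, observe $r$, and give INF the gain $w_t\cdot r$.
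3. Given an offset $x\in\mathbb R^N$, PD$(n;x)$ runs PD$(n)$ with each observation $r$ replaced by $(r+y)/2$, where $y_l=\min\{x_l-\min x,\,n\}/n$.

**Algorithm 2** PLAN

1. **Input:** a nonempty arm set $\hat A$ and empirical means and covariances $\hat g_a,\hat\Sigma_a$ for all arms. These define $\hat h$, $\hat f$, $\hat u$ and $\hat\Sigma(\cdot)$.
2. Set $\hat v=\max_{\Delta(\hat A)}\hat f$ and $\hat P=\{p\in\Delta(\hat A):\hat f(p)\ge\hat v-2\epsilon\}$.
3. Set $\hat W=\{w:\hat u(w)\le\min_{w'}\hat u(w')+2\epsilon\}$ and $\hat L=\{l:\max_{\hat P}\hat h_l\le\hat v+\delta\}$.
4. Let $\hat p$ minimize $\Gamma(\hat W,\hat\Sigma(p))$ over $\hat P$, with minimum $\hat\gamma$.
5. Over $\hat P$, let $q^0$ maximize $\prod_{a\in\hat A}p_a$ and let $q^l$ maximize $\hat h_l$. Set $\hat q=\frac12q^0+\frac1{2N}\sum_{l=1}^Nq^l$.
6. The *test passes* if $\hat L\neq\emptyset$ and, for all $a,b\in\hat A$ and $l,l'\in\hat L$, each of the following is at most $\delta$:
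$$|\hat g(a,l)-\hat v|,\qquad|\hat\Sigma_a(l,l')-\hat\Sigma_b(l,l')|,\qquad\Gamma(\Delta(\hat L),\hat\Sigma_a)-\hat\gamma .$$

**Algorithm 3** FP-PHR

1. If $T<12K\lambda^6$ or $\lambda<\omega^2\log N$, run PD$(T)$ and stop.
2. **Probe.** Play every arm $\lambda$ times. In each of the next $K\lambda^3$ rounds, compute a max-min optimal $\tilde p$ for the vectors $\mu_a+5\rho_a\mathbf 1$, and play an arm maximizing $\tilde p_a\rho_a$. Then set $\hat A=\{a:n_a\ge\lambda^2\}$.
3. **Test.** Run PLAN on the first $\lambda^2$ samples of each arm in $\hat A$ and the first $\lambda$ samples of the others. If the test fails, bring every arm up to $\lambda^2$ samples and rerun PLAN on the first $\lambda^2$ samples of each arm. Let $t_0$ be the number of rounds used so far.
4. **Hold** (if the last test passed). For $t=t_0,\dots,T-1$, draw $a_{t+1}\sim\hat q$ as long as $\min S(t)\ge t\bar v_t-7\sqrt{KT\lambda}$. At the first violation, finish with PD$(T-t)$.
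5. **Repair** (if the last test failed).
   - (a) Run PD$(m)$, and let $V$ be its smallest link total divided by $m$.
   - (b) Put $\beta_a=(\hat p_a-\delta)_+$. For $a\in\hat A$, define a *virtual arm* that draws an arm from $\pi^a=\beta+(1-\|\beta\|_1)e_a$, where $e_a$ is a unit vector. Run PD$(n)$ on the virtual arms, with $n=T-t_0-2m$. Stop at the first $\tau$ with $\min X(\tau)<\tau V-\omega\sqrt{TD}$, or at $\tau=n$.
   - (c) Run PD$(k;X(\tau))$ on all original arms for the remaining $k=m+n-\tau$ rounds.

Past Step 1, we have $t_0\le3K\lambda^3\le\min\{T/4,\sqrt{KT}\}$ and $T/(2\omega)\le m\le T/4$, so all steps fit in the horizon. The variant **FP-PR** treats every test as failed.

*Remark 2:* The probe does not sample from $\tilde p$. In a degenerate problem, an arm outside $A^*$ can keep a small positive weight in $\tilde p$ for a long time. Maximizing $\tilde p_a\rho_a$ makes this weight cancel in the analysis.

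Except in worst-case bounds, the instance is fixed and $T$ is large enough that Step 1 does not apply. The constants $c>0$ and those in $O(\cdot)$ and $o(\cdot)$ may then depend on the instance and on the sequence $\omega$.

### A. Concentration Bounds

**Lemma 1.** *Consider any instance with at most $K$ arms and value $v$.*

*(i) For every stopping time $\tau\le n$, PD$(n)$ satisfies $\mathbb E|\tau v-\min X(\tau)|\le4\sqrt{nD}$.*

*(ii) The actual reward $X'$ collected by PD$(n;x)$ satisfies*
$$\mathbb E\min(x+X')\ge\min_w\{w\cdot x+nu(w)\}-8\sqrt{nD}.$$

*Proof outline:* Add the regret bounds of the two learners in Alg. 1. See Section VII-A.

Regard the successive samples of each arm as drawn in advance. Let $\mathcal E$ be the event that, for all $a,l$ and $j\le T$, the mean of the first $j$ samples is within $\sqrt{\lambda/j}$ of $g(a,l)$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2NKTe^{-2\lambda}\le1/T$.

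**Lemma 2 (Probe).** *On $\mathcal E$, the following hold at the end of Step 2.*

*(i) $\hat A=A^*$, and $n_a\le36K^2\lambda/d_a^2+1$ for $a\notin A^*$.*

*(ii) Some $w^\dagger\in W^*$ satisfies $w^\dagger\cdot g_a+2\rho_a\le v-c$ for all $a\notin A^*$.*

*Proof outline:* Bound the optimistic value from below with $p^\circ$ and from above with $w^\circ$. See Section VII-B.

Call the estimates of an arm *accurate* if all entries of $\hat g_a$ and $\hat\Sigma_a$ have error at most $\epsilon$. Hoeffding's inequality for first and second moments shows that accuracy fails with probability

$$O(e^{-c\sqrt\lambda})\ \text{ with $\lambda$ samples},\qquad O(e^{-c\lambda^{3/2}})=O(1/T)\ \text{ with $\lambda^2$ samples}.\tag{3}$$

**Lemma 3 (Plan).** *Suppose $\hat A=A^*$ and the estimates of these arms are accurate.*

*(i) The vector $\hat q$ has support $A^*$. Moreover, $\sum_{a\in A^*}p_a/\hat q_a\le2K$ for all $p\in P^*$, and $h_l(\hat q)\ge v+c$ for $l\notin L^*$.*

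*If the estimates of all arms are accurate, then also:*

*(ii) Some $p\in P^*$ has $\|p-\hat p\|_1\le\delta$ and $\Gamma(W^*,\Sigma(p))\le\gamma+\delta$.*

*(iii) The test passes if and only if the instance is steady.*

*Proof outline:* By (1), $\hat P$ and $\hat W$ approximate $P^*$ and $W^*$. See Section VII-C.

### B. Upper Bound on Regret

**Lemma 4.** *Always $\gamma\le\kappa$. Suppose $\gamma=\kappa$, and suppose the ACKs are independent or $P^*$ is a singleton. Then the instance is steady, and all arms of $A^*$ have the same reward law on the coordinates $L^*$. In the singleton case, $|A^*|=1$.*

The proof is in Section VII-D. The main result is as follows.

**Theorem 1.** *For every choice of $p^*\in P^*$, FP-PHR satisfies the following.*

*(a) On all instances and horizons, $\mathbb E[R_T]\le C\sqrt{KT\log(2NKT)}$ for an absolute constant $C$.*

*(b) On every fixed instance,*
$$\mathbb E[R_T]\le-(\kappa-\gamma)\sqrt T+o(\sqrt T).$$

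*(c) On every fixed instance with independent ACKs or a unique $p^*$, either $\mathbb E[R_T]\le-c\sqrt T$ for large $T$, or*
$$\mathbb E[R_T]\le\sum_{a\notin A^*}\frac{36K^2}{d_a^2}\log T+O(1).$$

*The variant FP-PR satisfies (b). It also satisfies $\mathbb E[R_T]\le C\omega_T\sqrt{T(K+\log N)}$ on all instances and horizons.*

*Proof outline:* The checks in Steps 4 and 5(b) give the worst-case bounds. The repair turns a reward vector $x$ into a final minimum of about $\min_{w\in W^*}w\cdot x+kv$. For arms in $A^*$, the deviation of this quantity from the LP value is pure noise, and a central limit theorem gives $\gamma$. On steady instances the check in Step 4 almost never fails, and a coupling charges the regret to plays outside $A^*$. See Section VII-E.

*Remark 3:* By Lemma 4, the regret is negative of order $\sqrt T$ whenever $p^*$ is unique and mixes at least two arms. The order $\log T$ in (c) cannot be reduced in general, because $N=1$ is the classical bandit problem [21].

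### C. Lower Bounds on Regret

**Theorem 2.** *Suppose $P^*$ or $W^*$ is a singleton. Every policy, including one that knows the reward laws, has $\mathbb E[R_T]\ge-(\kappa-\gamma)\sqrt T-o(\sqrt T)$. Hence FP-PHR has $\mathbb E[R_T]/\sqrt T\to\gamma-\kappa$, and it is within $o(\sqrt T)$ of the best dynamic policy.*

**Theorem 3.** *There is a CTS instance $\nu$ with $N=3$ and $K=7$, and a choice of $p^*$, with the following property. If an algorithm has regret at most $F_T$ on all three-link CTS instances, where $0\le F_T=o(T)$, then on $\nu$ it has*
$$\mathbb E[R_T]=\Omega\big(T/(F_T+\sqrt T)\big).$$

*Proof outline:* For Theorem 2, a good policy must use the proportions $p^*$, which fixes its noise. For Theorem 3, the worst-case guarantee forces many plays of an arm that is optimal in mean but creates a costly imbalance. See Sections VII-F and VII-G.

Taking $F_T=O(\sqrt T)$ shows that (b) is incompatible with a bounded $\omega_T$. Taking $F_T=O(T^\alpha)$ for any $\alpha<1$ shows that (c) cannot then hold on all correlated instances.

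## IV. Examples

*Two symmetric links.* In the example of Section I-A, $v=s$, $p^*$ is unique, and $W^*=\{w:\max_lw_l\le s/s'\}$. Thus $\kappa=\sqrt{s(1-s)/\pi}$ and $\gamma=(2s/s'-1)\kappa$. For $s'>s$, FP-PHR attains the optimal regret
$$\mathbb E[R_T]\sim-2(1-s/s')\sqrt{s(1-s)T/\pi}.$$
For $s'=s$, its regret is at most $O(\log T)$.

*Three links.* Suppose that in the CTSes $\{1\},\{2\},\{3\},\{1,2\}$ each member succeeds independently with probability $s\in(0,1)$, and that the other CTSes deliver nothing. The unique $p^*$ puts mass $1/2$ on each of $\{1,2\}$ and $\{3\}$, and $W^*=\{w:w_3=1/2\}$. For three centered jointly Gaussian variables, $\mathbb E\max_iZ_i=\frac14\sum_{i<j}\mathbb E|Z_i-Z_j|$. This gives
$$\kappa=\frac{\sqrt{s(1-s)}+2\sqrt s}{2\sqrt{2\pi}},\qquad\gamma=\frac{\sqrt{s(1-s)}}{2\sqrt{2\pi}},\qquad\mathbb E[R_T]\sim-\sqrt{\frac{sT}{2\pi}}.$$

Both examples have infinitely many dual solutions.

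## V. Other Applications

Theorems 1 and 2 use only bounded reward vectors. They therefore cover the energy harvesting and flow scheduling models of [1, Sec. V]. Harvested energy may be continuous and correlated across nodes. Parts (a) and (b) of Theorem 1 then apply unchanged, and part (c) applies if the optimal channel mixture is unique.

## VI. Conclusions and Future Work

For the regret of [1], one algorithm is nearly minimax optimal and has regret at most $o(\sqrt T)$ on every instance. With independent ACKs or a unique optimal strategy, its regret is logarithmic or negative.

The instance-wise bounds are asymptotic, and we have not optimized the horizon at which they take effect. We do not claim that Step 4 of PLAN runs in polynomial time. We also leave open the best $\sqrt T$ coefficient when neither $P^*$ nor $W^*$ is a singleton.

## VII. Appendix

Throughout, $U=Tv-\min S(T)$, so $\mathbb E[R_T]\le\mathbb EU$. For the block of rounds under discussion, $M(t)$ is the sum of the noise vectors $r(a_j,j)-g_{a_j}$ over its first $t$ rounds. Lemma 5, a central limit estimate, is stated in Section VII-H.

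### A. Proof of Lemma 1

(i) Let $r_t$ be the observed vector. The exponential weights bound [20, Thm. 2.2] gives, on every path,
$$\sum_{t\le\tau}w_t\cdot r_t\le\min X(\tau)+\sqrt{(n/2)\log N}.$$
Apply the INF guarantee to the gains $\mathbf 1\{t\le\tau\}\,w_t\cdot r(a,t)$, which leave the run unchanged up to $\tau$. Both $w_t$ and $\{t\le\tau\}$ are determined before round $t$, and $w_t\cdot h(p^\circ)\ge v$. Averaging the comparison arm over $p^\circ$ gives
$$\mathbb E\sum_{t\le\tau}w_t\cdot r_t\ge v\,\mathbb E\tau-2\sqrt{2Kn}.$$
By Cauchy–Schwarz, $\mathbb E[\tau v-\min X(\tau)]\le3\sqrt{nD}$.

In the other direction, $\min X(\tau)-\tau v\le w^\circ\cdot M(\tau)$. This stopped martingale has second moment at most $n/4$. The identity $|z|=z+2(-z)_+$ now gives the bound $3\sqrt{nD}+\sqrt n\le4\sqrt{nD}$.

(ii) For all $z\in[0,n]^N$ we have $\min(x+z)=\min x+\min(ny+z)$. Indeed, after subtracting $\min x$, a truncated coordinate is at least $n$ on both sides, while a coordinate minimizing $x$ is at most $n$.

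Apply (i) to the rewards $(r+y)/2$, and use this identity with $z=X'$ and with $z=nh(p)$. We obtain
$$\mathbb E\min(x+X')\ge\max_p\min(x+nh(p))-8\sqrt{nD}.$$
The minimax theorem gives the stated form. ∎

### B. Proof of Lemma 2

Consider an adaptive probe round, with optimistic value $\tilde v$ and played arm $a$. On $\mathcal E$, the optimistic vector of arm $b$ lies between $g_b+4\rho_b\mathbf 1$ and $g_b+6\rho_b\mathbf 1$. Evaluating with $p^\circ$ and with $w^\circ$ gives

$$v+4\sum_bp^\circ_b\rho_b\le\tilde v\le v+\sum_b\tilde p_b(6\rho_b-d_b)\le v+\tilde p_a(6K\rho_a-d_a).\tag{4}$$

Here $d_b=0$ on $A^*$, and the last step uses the choice of $a$. Since $\tilde p_a>0$, we get $6K\rho_a\ge d_a$. So an arm $a\notin A^*$ is played only while $n_a\le36K^2\lambda/d_a^2$. This threshold exceeds the initial count $\lambda$, which proves the count bound. In particular, $\rho_a\ge c_0>0$ for all $a\notin A^*$ throughout the probe.

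Some arm is played in at least $\lambda^3$ adaptive rounds. Just before the last of them, its radius is at most $1/\lambda$. At that moment, (4) gives $\tilde v\le v+6K/\lambda$ and $4p_b^\circ\rho_b\le6K/\lambda$. Thus $n_b\ge c\lambda^3$ for every $b\in A^*$, and $\hat A=A^*$ for large $T$.

Let $\tilde w$ be an optimal dual vector of the optimistic problem at the same moment. Then $\tilde w\cdot g_b+4\rho_b\le v+6K/\lambda$ for all $b$. By (1), some $w^\dagger\in W^*$ is within $O(1/\lambda)$ of $\tilde w$. For $b\notin A^*$ and large $T$,
$$w^\dagger\cdot g_b+2\rho_b\le v-2\rho_b+O(1/\lambda)\le v-c_0 .$$
Radii never increase, so this holds at all later times. ∎

### C. Proof of Lemma 3

Accuracy gives $|\hat v-v|\le\epsilon$. Hence $P^*\subseteq\hat P$, and $f\ge v-4\epsilon$ on $\hat P$. By (1), $d_H(\hat P,P^*)=O(\epsilon)$. For $l\in L^*$, it follows that $\max_{\hat P}\hat h_l\le\hat v+O(\epsilon)$. For $l\notin L^*$, the point $p^\circ\in\hat P$ has a constant positive slack. Since $\epsilon=o(\delta)$ and $\delta\to0$, we conclude that $\hat L=L^*$.

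(i) Because $p^\circ\in\hat P$, the vector $q^0$ is positive on $A^*$. First-order optimality for $\sum_{a\in A^*}\log p_a$ gives $\sum_{a\in A^*}p_a/q^0_a\le|A^*|$ for all $p\in\hat P$. Now use $\hat q\ge q^0/2$.

Also $h_l(q^l)\ge h_l(p^\circ)-2\epsilon$, and $h_l\ge v-4\epsilon$ on $\hat P$. Therefore
$$h_l(\hat q)\ge v-4\epsilon+\frac{h_l(p^\circ)-v}{2N},$$
which proves the last claim.

(ii) If all estimates are accurate, then $W^*\subseteq\hat W$ and $u\le v+4\epsilon$ on $\hat W$. So $d_H(\hat W,W^*)=O(\epsilon)$. By (2), $|\hat\gamma-\gamma|=O(\sqrt\epsilon)$. The point $p\in P^*$ nearest to $\hat p$ is at distance $O(\epsilon)$ and has $\Gamma(W^*,\Sigma(p))\le\gamma+O(\sqrt\epsilon)$. Finally, $\sqrt\epsilon=o(\delta)$.

(iii) The tested quantities are within $o(\delta)$ of
$$|g(a,l)-v|,\qquad|\Sigma_a(l,l')-\Sigma_b(l,l')|,\qquad\Gamma(\Delta(L^*),\Sigma_a)-\gamma .$$
On a steady instance, none of these is positive. On any other instance, one of them is a positive constant. ∎

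### D. Proof of Lemma 4

Let $Z,Z'$ be independent centered Gaussian vectors and let $L\ne\emptyset$. Then

$$\mathbb E\max_{l\in L}(Z_l+Z'_l)\ge\mathbb E\max_{l\in L}Z_l,\tag{5}$$

and equality requires that the $Z'_l$, $l\in L$, coincide almost surely. To see this, condition on $Z$ and let $j\in L$ maximize $Z_j$. The left maximum is at least $Z_j+Z'_j$, whose conditional mean is $Z_j$. If the coordinates of $Z'$ do not coincide, some $Z'_l-Z'_j$ is unbounded above. The comparison is then strict with positive probability.

Since $W^*\subseteq\Delta(L(p^*))$, inequality (5) with $Z'\sim\mathcal N(0,\Lambda)$ gives
$$\gamma\le\Gamma(\Delta(L(p^*)),\Sigma(p^*))\le\kappa .$$

Now suppose $\gamma=\kappa$. For $l,l'\in L(p^*)$, the variance of $Z'_l-Z'_{l'}$ is $\sum_ap^*_a(g(a,l)-g(a,l'))^2$, and it must vanish. So for each $a$ in the support of $p^*$, the vector $g_a$ is constant on $L(p^*)$. That constant is $w^\circ\cdot g_a=v$.

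*Unique $p^*$.* Here $p^*=p^\circ$ and $L(p^*)=L^*$. If $A^*$ had two arms, moving a little mass between them would preserve optimality, since the links outside $L^*$ have slack. Hence $|A^*|=1$ and $\Lambda=0$. The last condition of Definition 3 reads $\kappa\le\gamma$, which holds.

*Independent ACKs.* On $L(p^*)$ we have $\Sigma(p^*)+\Lambda=v(1-v)I$. On $L^*$,
$$v(1-v)I=\Sigma(p^\circ)+\operatorname{diag}(\sigma_l),\qquad\sigma_l=\sum_ap^\circ_a(g(a,l)-v)^2 .$$
Therefore
$$\kappa\ge\Gamma(\Delta(L^*),v(1-v)I)\ge\Gamma(\Delta(L^*),\Sigma(p^\circ))\ge\gamma,$$
and all of these are equalities. If $|L^*|\ge2$, the equality case of (5) forces every $\sigma_l=0$. If $L^*=\{l\}$, then $g(a,l)=w^\circ\cdot g_a=v$ on $A^*$ directly. In both cases, every arm of $A^*$ has the product Bernoulli$(v)$ law on $L^*$. The displayed equalities give the last condition of Definition 3. ∎

### E. Proof of Theorem 1

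**1) Worst case.** If Step 1 applies, Lemma 1 gives $\mathbb EU\le4\sqrt{TD}$, which implies both worst-case bounds. Assume it does not apply. We repeatedly use $\min(x+y)\ge\min x+\min y$.

In the hold branch, let $\tau$ be the first violation time, or $T$ if there is none. On $\mathcal E$ we have $\bar v_t\ge v$. Either $\tau=t_0$ or the check passed at time $\tau-1$. Hence
$$\tau v-\min S(\tau)\le7\sqrt{KT\lambda}+1+T\mathbf 1_{\mathcal E^c}.$$
Given the history, the remaining rounds add at most $4\sqrt{TD}$ in expectation.

In the repair branch, write $\mathbb E_0$ for expectation given the history at $t_0$. Let $X$ refer to Step 5(b), and put $\Phi=\min_w\{w\cdot X(\tau)+ku(w)\}$. Lemma 1 gives

$$T\,\mathbb E_0|V-v|\le4\sqrt{2\omega TD},\tag{6}$$

$$\mathbb E_0U\le t_0+4\sqrt{mD}+\mathbb E_0[(\tau+k)v-\Phi]+8\,\mathbb E_0\sqrt{kD}.\tag{7}$$

We have $\Phi\ge\min X(\tau)+kv$. The stopping rule gives $\min X(\tau)\ge(\tau-1)V-\omega\sqrt{TD}$. Thus
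$$(\tau+k)v-\Phi\le1+\omega\sqrt{TD}+T|V-v|,$$
and $\mathbb E_0U\le C\omega\sqrt{TD}$. This proves the worst-case bound for FP-PR.

Past Step 1, $\omega^2D\le K(4+\log\lambda)^2+\lambda\le CK\lambda$. So for every event $G$ determined at time $t_0$,

$$\mathbb E[U\mathbf 1_G]\le C\sqrt{KT\lambda}\,\Pr(G)+1.\tag{8}$$

Taking $G$ to be the whole space proves (a).

**2) The benchmark.** The vectors $r(b_t,t)$ are i.i.d. with mean $h(p^*)$ and covariance $\Sigma(p^*)+\Lambda$. By Hoeffding's inequality, the smallest total is attained in $L(p^*)$ except with probability $O(e^{-cT})$. Lemma 5 gives

$$B_T=Tv-(\kappa+o(1))\sqrt T.\tag{9}$$

For (b), it therefore suffices to prove $\mathbb EU\le(\gamma+o(1))\sqrt T$.

**3) The repair branch.** Suppose the instance is not steady, or the algorithm is FP-PR. Call the history at $t_0$ *good* if the conclusions of Lemma 2 hold and all estimates in the last call of PLAN are accurate. By (3) and (8), the other histories contribute $o(\sqrt T)$ to $\mathbb EU$.

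Condition on a good history. The algorithm takes the repair branch, by Lemma 3(iii) or by the definition of FP-PR. All bounds below are uniform over good histories.

Take $p\in P^*$ from Lemma 3(ii). Then $p\ge\beta$, so $p$ is a mixture of the $\pi^a$, and the virtual instance has value exactly $v$. Since $\|\beta\|_1\ge1-K\delta$, we also have $\|\pi^a-p\|_1\le2K\delta$.

If $\tau<n$, then $\omega\sqrt{TD}\le|\tau v-\min X(\tau)|+T|V-v|$. Lemma 1(i), inequality (6) and Markov's inequality give $\Pr(\tau<n)=O(\omega^{-1/2})$. Consequently $\tau/T\to1$ in probability, and
$$\mathbb E_0\sqrt k\le\sqrt m+\sqrt T\,\Pr(\tau<n)=o(\sqrt T).$$

Write $X(\tau)=\tau h(p)+z$. Each reward in Step 5(b) has conditional mean within $2K\delta$ of $h(p)$ in every coordinate. Apply the Azuma–Hoeffding inequality with a union bound over links and times. With probability at least $1-1/T$,
$$\|z\|_\infty\le2K\delta T+\sqrt{T\lambda}\le m/C_0\le k/C_0,$$
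where the middle step uses $\omega\delta\to0$.

On this event, take any $w\in\Delta([N])$ and its nearest point $w'\in W^*$. We have $w\cdot h(p)\ge v=w'\cdot h(p)$. By (1),
$$w\cdot X(\tau)+ku(w)\ge w'\cdot X(\tau)+kv+\Big(\frac k{C_0}-\|z\|_\infty\Big)\|w-w'\|_1\ge w'\cdot X(\tau)+kv .$$
Step 5(b) plays only arms of $A^*$, so $w'\cdot X(\tau)=\tau v+w'\cdot M(\tau)$. The exceptional event contributes $O(1)$, and therefore
$$\mathbb E_0[(\tau+k)v-\Phi]\le-\mathbb E_0\min_{w\in W^*}w\cdot M(\tau)+O(1).$$

Given the past and the chosen virtual arm $\pi^a$, a noise increment has mean zero and covariance $\Sigma(\pi^a)=\Sigma(p)+O(\delta)$. The conditional covariances of the stopped martingale thus sum to $\tau\Sigma(p)+O(\delta T)$.

Lemma 5 applies along any sequence of good histories, so it bounds the last expression uniformly by
$$\big(\Gamma(W^*,\Sigma(p))+o(1)\big)\sqrt T\le(\gamma+o(1))\sqrt T.$$
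All other terms of (7) are $o(\sqrt T)$. This proves (b) in the present case.

**4) The hold branch.** Suppose the instance is steady. With probability $1-O(1/T)$, the conclusions of Lemma 2 hold and all estimates computed from $\lambda^2$ samples are accurate. Then either the first test passes, or the second passes by Lemma 3(iii). So the algorithm holds.

In both cases Lemma 3(i) applies, since it needs accuracy only on $A^*$. It gives $\hat q_a\ge p_a^\circ/(2K)$ on $A^*$ and $h_l(\hat q)\ge v+c$ off $L^*$. Steadiness gives $h_l(\hat q)=v$ on $L^*$.

Consider the process that keeps drawing from $\hat q$ regardless of the check. We have $t_0=O(\lambda^3)$. By Hoeffding's inequality, with probability $1-O(1/T)$ the event $\mathcal E$ holds together with

$$|S_l(t)-th_l(\hat q)|\le t_0+\sqrt{T\lambda}\quad(\text{all }l,t),\qquad n_a(t)\ge t\hat q_a/2\quad(a\in A^*,\ t\ge\sqrt T).\tag{10}$$

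We show that the check then never fails. For $t<\sqrt T$, this follows from $\bar v_t\le2$. For $t\ge\sqrt T$, let $\bar p$ attain $\bar v_t$. Evaluating with $w^\dagger$ from Lemma 2 gives

$$0\le\bar v_t-v\le2\sum_{a\in A^*}\bar p_a\rho_a(t)-c\sum_{a\notin A^*}\bar p_a.\tag{11}$$

By (10), the radii on $A^*$ are $o(1)$ uniformly in these $t$. So the mass of $\bar p$ outside $A^*$ is $o(1)$. All radii are at most $1$, hence
$$f(\bar p)\ge\bar v_t-2\sum_a\bar p_a\rho_a(t)\ge v-o(1).$$
By (1), $\bar p$ is within $o(1)$ of $P^*$. Lemma 3(i) and the lower bound on $\hat q_a$ then give $\sum_{a\in A^*}\bar p_a/\hat q_a\le3K$. Using (10), (11) and Cauchy–Schwarz,
$$t(\bar v_t-v)\le2t\Big(\frac{2\lambda}t\sum_{a\in A^*}\frac{\bar p_a}{\hat q_a}\Big)^{1/2}\le5\sqrt{KT\lambda}.$$
Also $tv-\min S(t)\le t_0+\sqrt{T\lambda}\le2\sqrt{KT\lambda}$. Thus the check passes.

On the same event, (10) shows that the final minimum is attained in $L^*$. Hence

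$$\mathbb E\min S(T)\ge\mathbb E\min_{l\in L^*}S_l(T)-O(1).\tag{12}$$

Let $Q$ count the plays outside $A^*$. Outside an event of probability $O(1/T)$, they occur only in Steps 2 and 3. By (3) and Lemma 3(iii), the first test fails with probability $O(e^{-c\sqrt\lambda})$, and a failure adds at most $K\lambda^2$ plays. Lemma 2 therefore gives

$$\mathbb EQ\le\sum_{a\notin A^*}36K^2\lambda/d_a^2+O(1).\tag{13}$$

For $l\in L^*$, steadiness gives $S_l(T)\ge Tv+M_l(T)-Q$. On $L^*$, the conditional covariances of the noise, given the played arms, sum to $T\Sigma_a+O(Q)$ for any $a\in A^*$. Lemma 5 on these coordinates, with (12) and (13), yields
$$\mathbb EU\le\big(\Gamma(\Delta(L^*),\Sigma_a)+o(1)\big)\sqrt T\le(\gamma+o(1))\sqrt T .$$
This completes (b).

**5) Logarithmic regret.** If $\kappa>\gamma$, then (b) gives the first alternative of (c). Otherwise Lemma 4 shows that the instance is steady and that the arms of $A^*$ share a law $\mathcal D$ on $L^*$.

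Restrict the learner's rewards to $L^*$. For the analysis, replace each reward from an arm outside $A^*$ by a fresh draw from $\mathcal D$. Each modified vector has conditional law $\mathcal D$ given the past, so the modified sequence is i.i.d. Let $B'_T$ be its expected minimum total.

The replacement changes each total by at most $Q$, so $\mathbb E\min_{l\in L^*}S_l(T)\ge B'_T-\mathbb EQ$. The benchmark plays only arms of $A^*$, so $B_T\le B'_T$. By (12), $\mathbb E[R_T]\le\mathbb EQ+O(1)$. Now (13) and $\lambda=\log T+O(1)$ prove (c). ∎

### F. Proof of Theorem 2

By (9), we must show that $\mathbb EU\ge(\gamma-o(1))\sqrt T$. Every $w\in W^*$ satisfies $w\cdot g_a\le v$ for all $a$. Hence

$$U\ge-\min_{w\in W^*}w\cdot M(T).\tag{14}$$

If $W^*$ is a singleton, the right side has mean $0=\gamma$.

Now let $P^*=\{p^*\}$, and suppose $\mathbb EU\le(\gamma-\eta)\sqrt T$ along a subsequence, for some $\eta>0$. Put $\bar p=(n_a(T)/T)_a$. Then $U\ge T(v-f(\bar p))-\|M(T)\|_\infty$, and $\mathbb E\|M(T)\|_\infty\le\sqrt{NT}$. By (1), $\bar p\to p^*$ in probability.

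Use the filtration in which each arm is revealed before its reward. The conditional covariances of the noise sum to $T\Sigma(\bar p)$. Lemma 5 and (14) give $\mathbb EU\ge(\gamma-o(1))\sqrt T$, a contradiction. ∎

### G. Proof of Theorem 3

*The instance.* In $\{1\},\{2\},\{3\},\{1,2\}$, the members succeed independently with probability $1/2$. In each other CTS, all members succeed together with probability $1/4$, and otherwise all fail.

Let $w=(1/4,1/4,1/2)$. Then $w\cdot g_a=1/4$ for $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$, while $w\cdot g_a\le3/16$ for the other four arms. So $v=1/4$. Choose $p^*$ concentrated on $\{1,2,3\}$, which gives $B_T=T/4$.

Let $Q$ count the plays of those other four arms, and let $J$ count the plays of $\{1,2\}$. Let $Y$ be the contribution of the latter plays to $S_1(T)-S_2(T)$. At time $T$,
$$\min S\le\tfrac12\min\{S_1,S_2\}+\tfrac12S_3=w\cdot S-\tfrac14|S_1-S_2|,\qquad|Y|\le|S_1-S_2|+Q .$$
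Therefore

$$\mathbb E[R_T]\ge\tfrac1{16}\mathbb EQ+\tfrac14\mathbb E|S_1-S_2|\ge\tfrac1{16}\mathbb E|Y|.\tag{15}$$

*Forced exploration.* Put $\theta=10(F_T+\sqrt T)/T$, which is at most $1/4$ for large $T$. Obtain $\nu'$ by raising both success probabilities of $\{1,2\}$ to $1/2+\theta$. Mixing this arm with $\{3\}$ shows that the value of $\nu'$ is at least
$$\frac{1/2+\theta}{2+2\theta}\ge\frac14+\frac\theta5 .$$
The three benchmark totals each have variance at most $T/4$. So the benchmark of $\nu'$ is at least $T/4+T\theta/5-\sqrt T$.

Evaluating with $w$ gives $\mathbb E'\min S(T)\le T/4+\theta\,\mathbb E'J/2$. The regret bound $F_T$ thus forces $\mathbb E'J\ge T/5$. Let $j=\lfloor(40\theta)^{-2}\rfloor\le T/10$. Then $\Pr'(J\ge j)\ge1/10$.

The event $\{J\ge j\}$ depends on arm $\{1,2\}$ only through its first $j$ samples. Their relative entropy under $\nu'$ with respect to $\nu$ is at most $8j\theta^2$. Pinsker's inequality gives
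$$\Pr(J\ge j)\ge1/10-2\theta\sqrt j\ge1/20 .$$

*Its cost.* Let $Y_j$ be the sum of the first $j$ reward differences of $\{1,2\}$. Since $F_T=o(T)$, we have $j\to\infty$. The central limit theorem gives $c>0$ with $\Pr(|Y_j|<c\sqrt j)\le1/40$ for large $T$.

The variable $Y$ is the final value of a martingale. Stopping it at the $j$-th play of $\{1,2\}$ gives
$$\mathbb E|Y|\ge\mathbb E\big[|Y_j|\mathbf 1\{J\ge j\}\big]\ge c\sqrt j/40=\Omega(1/\theta).$$
Combine this with (15). ∎

### H. Lemma 5 and Its Proof

**Lemma 5.** *For each $T$, let $M_T$ be a sum of $T$ martingale differences in $[-1,1]^N$, and let $V_T$ be the sum of their conditional covariances. Suppose $V_T/T-\Sigma_T\to0$ in probability, where the $\Sigma_T$ are bounded deterministic covariance matrices. Then, for each fixed nonempty compact $W\subseteq\Delta([N])$,*
$$\mathbb E\min_{w\in W}w\cdot M_T=-\big(\Gamma(W,\Sigma_T)+o(1)\big)\sqrt T .$$

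*Proof.* It suffices to consider subsequences on which $\Sigma_T\to\Sigma$. We use the martingale central limit theorem [22, Sec. 3.2]. It states that if the increments of a martingale array tend uniformly to zero, and their conditional variances sum in probability to a constant $\sigma^2$, then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

Applying it in every direction gives $M_T/\sqrt T\Rightarrow Z\sim\mathcal N(0,\Sigma)$. The map $x\mapsto\min_{w\in W}w\cdot x$ is Lipschitz, and $\mathbb E\|M_T\|_2^2\le NT$. So expectations converge by uniform integrability. The symmetry of $Z$ and (2) finish the proof. ∎

## References

[1] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Fair coexistence of heterogeneous networks: A novel probabilistic multi-armed bandit approach," in *WiOpt*, 2023.

[2] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Fair probabilistic multi-armed bandit with applications to network optimization," *IEEE Trans. Machine Learning in Communications and Networking*, 2024.

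[3] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Efficient fair probabilistic multi-armed bandit for real-time resource allocation in spectrum sharing," in *IEEE DySPAN*, 2025.

[4] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *ACM EC*, 2014.

[5] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *Journal of the ACM*, 2022.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[7] T. Harada, S. Ito, and H. Sumita, "Bandit max-min fair allocation," arXiv:2505.05169, 2025.

[8] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800, 2015.

[9] X. Li, C. Sun, and Y. Ye, "The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks," in *ICML*, 2021.

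[10] K. A. Sankararaman and A. Slivkins, "Bandits with knapsacks beyond the worst case," in *NeurIPS*, 2021.

[11] A. Ben Yahmed, "Improved regret bounds for stochastic contextual bandits with general constraints," arXiv:2612.35010, 2026.

[12] S. R. Balseiro and S. Xia, "Uniformly bounded regret in dynamic fair allocation," arXiv:2205.12447, 2022.

[13] M. I. Reiman and Q. Wang, "An asymptotically optimal policy for a quantity-based network revenue management problem," *Mathematics of Operations Research*, 2008.

[14] D. Freund, C. Hssaine, and J. K. Zhao, "End-of-horizon load balancing problems: Algorithms and insights," arXiv:2306.01968, 2023.

[15] J. M. Harrison and J. A. Van Mieghem, "Dynamic control of Brownian networks: State space collapse and equivalent workload formulations," *Annals of Applied Probability*, 1997.

[16] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.

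[17] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, 1956.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, 1952.

[19] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, 2012.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[21] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[22] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
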